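\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Lov\'asz Number as a Classical Zero-Error Capacity: Exact Catalysts and Circulant Graphs with Cyclotomic Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Duan showed that, for certain circulant graphs, a classical-quantum channel assisted by quantum non-signalling correlations has zero-error capacity $\log\vartheta(G)$, where $\vartheta$ is the Lov\'asz number.
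We show that the Lov\'asz number of every graph is attained exactly by ordinary classical codes, once a suitable second channel is added and its capacity is paid back.
For every $n$ there is a Cayley graph $H$, whose independence number and Lov\'asz number are the same integer $m$, such that the Shannon capacity satisfies $\Theta(G\boxtimes H)=m\vartheta(G)$ and $\Theta(G+H)=m+\vartheta(G)$ for all graphs $G$ with at most $n$ vertices.
If only circulant $G$ are considered, $H$ can be chosen circulant.
The proof determines, up to a positive integer factor, the values at which the Lov\'asz bound is tight.
For Cayley graphs they are all the positive algebraic numbers, and for circulant graphs they are all the positive real numbers in cyclotomic fields.
In particular, some circulant graph has Shannon capacity equal to an integer multiple of $\vartheta(\cC_7)$, and no code of finite length attains it.
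\end{abstract}

\section{Introduction}

In Shannon's zero-error problem \cite{Sha56}, a channel is described by its \emph{confusability graph} $G$, in which two inputs are adjacent if they can produce a common output.
One use of the channel carries $\alpha(G)$ messages, where $\alpha$ is the independence number.
Two channels used side by side give the strong product $G\boxtimes H$.
A sender who may choose one of the two channels at each step has the disjoint union $G+H$.
Writing $G^\ell$ for the $\ell$th strong power, the \emph{Shannon capacity} is
\[
\Theta(G)=\sup_\ell \alpha(G^\ell)^{1/\ell}.
\]
Lov\'asz \cite{Lov79} bounded it by the value $\vartheta(G)$ of a semidefinite program.
We call $G$ \emph{tight} if $\Theta(G)=\vartheta(G)$.
The pentagon and the other Paley graphs are tight, some graphs are not \cite{Hae79}, and the question is open for the odd cycles $\cC_n$ with $n\ge7$.

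Several attempts have been made to find a communication task whose exact answer is $\vartheta(G)$.
The entanglement-assisted capacity is at most $\vartheta(G)$ \cite{Bei10,DSW13}, but Li recently proved that it can be smaller \cite{Li26}.
Duan and Winter \cite{DW16} obtained $\log\vartheta(G)$ as the least capacity of a classical-quantum channel with confusability graph $G$, assisted by quantum non-signalling correlations.
Lai and Duan \cite{LD17} showed that the one-shot program of \cite{DW16} already has value $\vartheta(G)$ for channels built from circulant graphs defined by equal-sized cyclotomic cosets.
These include the odd cycles and the cubic residue graphs.
Duan and Wang \cite{DW15} obtained a one-shot formula for all graphs by borrowing a noiseless bit and paying it back.
The last three results use both quantum outputs and non-signalling correlations.

The closest classical result is due to Ac\'in \emph{et al.} \cite{ADRSW17}, who proved that $\sup_H\alpha(G\boxtimes H)/\vartheta(H)=\vartheta(G)$ and asked whether the supremum is always attained.
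We will see that it is not.
The numbers of codewords using the various inputs of $G$ would have to be in irrational proportions.

In this article we show that equality can be achieved at the level of the Shannon capacity.
Call $H$ a \emph{catalyst of size $m$} if $\alpha(H)=\vartheta(H)=m$.
Used alone, such a channel carries $m$ messages per use at every block length, with or without entanglement.
We prove that for every $n$ there is a catalyst $H$, which is a Cayley graph, with
\begin{equation}\label{eq:main}
\Theta(G\boxtimes H)=m\,\vartheta(G),\qquad \Theta(G+H)=m+\vartheta(G)
\end{equation}
for all graphs $G$ with at most $n$ vertices (Theorem~\ref{thm:main}).
Thus $\log\vartheta(G)$ is exactly the zero-error rate that $G$ adds to $H$.
An approximate form of the first equality, without the symmetry of $H$, follows easily from \cite{ADRSW17}.
The work lies in making it exact.

For this we need tight graphs with prescribed capacities, which leads to our second result (Theorem~\ref{thm:values}).
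A positive real number has an integer multiple that is the capacity of a tight Cayley graph if and only if it is algebraic.
It has an integer multiple that is the capacity of a tight \emph{circulant} graph if and only if it lies in a cyclotomic field.
To our knowledge, all previously determined capacities of circulant graphs are square roots of integers.
We obtain, for example, a circulant graph $X$ and a positive integer $m$ with
\[
\Theta(X)=\vartheta(X)=m\,\frac{7\cos(\pi/7)}{1+\cos(\pi/7)}=m\,\vartheta(\cC_7).
\]
Our graphs are very large, we do not control the integer factors, and we do not determine $\Theta(\cC_7)$.

The recent preprint \cite{Fin26} shows that every positive algebraic number is, up to an integer factor, the Shannon capacity of a connected graph.
It also prescribes the lengths at which the capacity is attained, where earlier only first attainment at lengths one and two was known \cite{AL06}.
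Theorem~\ref{thm:values} adds to the statement on algebraic values both the tightness of the Lov\'asz bound, which (\ref{eq:main}) requires, and the symmetry of the graph.
Tightness also makes our values exact for the entanglement-assisted capacity.
Our lower bounds rest on the diagonal code in $X\boxtimes\overline X$ \cite{Lov79}, which Alon \cite{Alo98} applied to disjoint unions, and on Zuiddam's duality theorem \cite{Zui19}.

Sec.~\ref{sec:prelim} collects the tools.
Catalysts and the one-shot problem are treated in Sec.~\ref{sec:oneshot}.
In Sec.~\ref{sec:cayley} we place several copies of a graph inside a Cayley graph, or a circulant graph, without raising their Lov\'asz number.
Tight capacities are characterized in Sec.~\ref{sec:values}, and (\ref{eq:main}) is proved in Sec.~\ref{sec:exact}.
Sec.~\ref{sec:discussion} discusses whether one catalyst can serve all graphs.

\section{Graphs and Certificates for the Lov\'asz Number}\label{sec:prelim}

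Graphs are finite, simple and nonempty.
We write $\overline G$ for the complement, $mG$ for $m$ disjoint copies of $G$, and $\cI_m$ for the edgeless graph on $m$ vertices, with $G^0=\cI_1$.
The \emph{join} $G\vee H$ is obtained from $G+H$ by adding all edges between the two parts.
We write $G\le H$ if some map from $V(G)$ to $V(H)$ sends distinct nonadjacent vertices to distinct nonadjacent vertices.
The capacity of $G$ is \emph{attained at length $\ell$} if $\alpha(G^\ell)=\Theta(G)^\ell$.
The identity and all-ones matrices are $I$ and $J$.

By definition, $\vartheta(G)$ is the least $t$ for which there are real unit vectors $u_x$ and a unit \emph{handle} $c$ with $\langle c,u_x\rangle^2\ge1/t$, and with $u_x\perp u_y$ for distinct nonadjacent $x,y$.
We need two other descriptions.

\begin{definition}
A \emph{weight vector} of $G$ has the form $w_x=\langle c,v_x\rangle^2$, where $c$ and the $v_x$ are real unit vectors and $v_x\perp v_y$ for every edge $xy$.
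A \emph{certificate of value $t$} for $G$ is a real positive semidefinite matrix $Y$ with $Y_{xx}=t-1$, and with $Y_{xy}=-1$ for distinct nonadjacent $x,y$.
It is \emph{cyclotomic} if its entries lie in a cyclotomic field.
\end{definition}

By \cite[Theorems 3 and 5]{Lov79}, $\vartheta(G)$ is both the least value of a certificate and the largest sum of a weight vector.
A weight vector with sum $\vartheta(G)$ is \emph{optimal}.
The vectors can be taken in $\R^{|V(G)|+1}$, so by the Tarski--Seidenberg theorem $\vartheta(G)$ is algebraic and some optimal weight vector has algebraic entries.
If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\overline G)=|V(G)|$ \cite[Theorem 8]{Lov79}.

\begin{lemma}\label{lem:operations}
If $G$ and $G'$ have certificates of values $t$ and $t'$, then $G\boxtimes G'$, $G+G'$ and $G\vee G'$ have certificates of values $tt'$, $t+t'$ and $\max\{t,t'\}$.
These are cyclotomic if the given ones are.
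Every circulant graph $G$ has a cyclotomic certificate of value $\vartheta(G)$.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be the certificates.
For the product take $(Y+J)\otimes(Y'+J)-J$.
For the union take
\[
\tfrac{t+t'}{t}Y\oplus\tfrac{t+t'}{t'}Y'+zz^T,
\]
where $z$ equals $\sqrt{t'/t}$ on $V(G)$ and $-\sqrt{t/t'}$ on $V(G')$.
For the join, make the values equal by adding a multiple of $I$ to one certificate, and take the direct sum.

For a circulant graph on $\Z_n$, averaging shows that it suffices to consider circulant certificates.
Their eigenvalues are linear forms in their entries, with coefficients in $\Q(\cos(2\pi/n))$.
So $\vartheta(G)$ is the value of a linear program over this field, and the program has an optimal solution over the same field.
\end{proof}

A function $\phi$ on a finite group $\Gamma$ is \emph{positive definite} if the matrix $[\phi(g^{-1}h)]$ is positive semidefinite.
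For such a function, let $X(\Gamma,\phi)$ be the Cayley graph with connection set $\{g\ne e:\re\phi(g)\ne-1\}$.
It has the certificate $[\re\phi(g^{-1}h)]$, of value $1+\phi(e)$, and it is circulant if $\Gamma$ is cyclic.
A certificate $Y$ of value $t$ for $G$ is \emph{realized on $\Gamma$} if $Y_{xy}=\re\phi(g_x^{-1}g_y)$ for some positive definite $\phi$ and some elements $g_x$.
In that case
\begin{equation}\label{eq:realized}
G\le X(\Gamma,\phi),\qquad \vartheta(X(\Gamma,\phi))\le t .
\end{equation}
Here $Y_{xy}=-1$ forces $g_x\ne g_y$, because $\phi(e)\ge0$.

Finally, a \emph{spectral point} is a nonnegative graph parameter $f$ that is additive under $+$, multiplicative under $\boxtimes$, monotone under $\le$, and satisfies $f(\cI_1)=1$.
The Lov\'asz number is one.
Zuiddam \cite{Zui19} proved that
\begin{equation}\label{eq:duality}
\Theta(G)=\min_f f(G),
\end{equation}
where $f$ runs over all spectral points.
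The diagonal of $X\boxtimes\overline X$ is an independent set, so every spectral point satisfies
\begin{equation}\label{eq:diagonal}
f(X)f(\overline X)\ge|V(X)| .
\end{equation}

\section{Zero-Error Communication with a Catalyst}\label{sec:oneshot}

If $H$ is a catalyst of size $m$, the Lov\'asz bound gives
\begin{equation}\label{eq:upper}
\Theta(G\boxtimes H)\le m\,\vartheta(G),\qquad\Theta(G+H)\le m+\vartheta(G).
\end{equation}
To meet these bounds we start from the weighted complement used in \cite{ADRSW17}, and let graphs play the role of the weights.

\begin{lemma}\label{lem:substitution}
Let $w$ be an optimal weight vector of $G$ and let $\lambda>0$.
For each $x$ with $w_x>0$, let $K_x$ be a graph with $\vartheta(K_x)\le\lambda w_x$.
Then there is a graph $H$ with $\vartheta(H)\le\lambda$ and $\sum_xK_x\le G\boxtimes H$.
\end{lemma}

\begin{proof}
The vertices of $H$ are the pairs $(x,a)$ with $a\in V(K_x)$.
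Join $(x,a)$ and $(y,b)$ if $xy$ is an edge of $\overline G$, or if $x=y$ and $ab$ is an edge of $K_x$.
The vertices $(x,(x,a))$ of $G\boxtimes H$ induce the disjoint union of the $K_x$.

Write $w_x=\langle c,v_x\rangle^2$, and take optimal representations $\{u_{x,a}\}_a$ of the $K_x$ in one space with a common handle $c'$.
The vectors $v_x\otimes u_{x,a}$ are orthogonal on distinct nonadjacent vertices of $H$.
Their squared inner products with $c\otimes c'$ are at least $w_x/(\lambda w_x)=1/\lambda$.
\end{proof}

This is enough to settle the one-shot problem.

\begin{theorem}\label{thm:oneshot}
There is a graph $H$ with $\alpha(G\boxtimes H)=\vartheta(G)\vartheta(H)$ if and only if some optimal weight vector of $G$ is proportional to an integer vector.
\end{theorem}

\begin{proof}
If $\lambda w$ is an integer vector, apply Lemma~\ref{lem:substitution} with $K_x=\cI_{\lambda w_x}$.
Then $\alpha(G\boxtimes H)\ge\lambda\vartheta(G)\ge\vartheta(G)\vartheta(H)$, and the Lov\'asz bound gives equality.

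Conversely, let $S$ be an independent set of size $\vartheta(G)\vartheta(H)$, and put $S_x=\{a:(x,a)\in S\}$.
Take an optimal representation $\{u_a\}$ of $H$ with handle $c$.
The vectors $u_a$ with $a\in S_x$ are orthonormal; let $P_x$ project onto their span.
For an edge $xy$ of $G$ we have $P_xP_y=0$.
Let $v_x=P_xc/\|P_xc\|$, or a unit vector in a new dimension if $S_x$ is empty.
This gives a weight vector with $w_x=\|P_xc\|^2\ge|S_x|/\vartheta(H)$.
The right-hand sides sum to $\vartheta(G)$, so $w$ is optimal and equality holds for every $x$.
\end{proof}

\begin{example}\label{ex:pentagon}
Let $G=\cC_5+\cI_1$.
An optimal weight vector has total $\sqrt5$ on the pentagon and value $1$ on the isolated vertex.
Hence $\alpha(G\boxtimes H)<\vartheta(G)\vartheta(H)$ for every $H$, which answers the question in \cite[Eq.~(4)]{ADRSW17} in the negative.
Since $(G\boxtimes H)^\ell$ again has $G$ as a factor, no finite block length helps.
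\hfill$\Box$
\end{example}

We must therefore replace the graphs $\cI_{\lambda w_x}$ by tight graphs whose capacities are the possibly irrational numbers $\lambda w_x$.
Before constructing them, we show how to make a tight graph symmetric.

\section{Cayley Graphs and Circulant Graphs}\label{sec:cayley}

Let $G$ have vertex set $\{0,\dots,n-1\}$ and a certificate $Y$ of value $t$.
For $M\ge1$ and $i,j\in\Z_M$, define
\begin{equation}\label{eq:blowup}
Y^{(M)}_{(x,i),(y,j)}=Y_{xy}+t\,\delta_{xy}(M\delta_{ij}-1).
\end{equation}
This is a certificate of value $Mt$ for $MG$.
We show that it can be realized on a group for a suitable $M$.

\subsection{Embedding in a Cayley Graph}

Not every finite subset of a sphere embeds in an orbit of a finite group of isometries \cite{LRW12}.
Passing from $Y$ to $Y^{(n)}$ removes this difficulty.

\begin{theorem}\label{thm:cayley}
If $G$ has $n$ vertices and a certificate of value $t$, then there is a Cayley graph $X$ with $nG\le X$ and $\vartheta(X)\le nt$.
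\end{theorem}

\begin{proof}
Let $Y$ be the Gram matrix of vectors $v_x\in\R^n$, indexed by $\Z_n$.
Fix a unit vector $u\in\R^n$ and put $\omega=e^{2\pi\mathrm i/n}$.
Consider a direct sum of copies of $\mathbb C^n$, called slots.
There is one common slot, and there are two slots for each pair $(x,h)$ with $x\in\Z_n$ and $h\in\Z_n\setminus\{0\}$.

Let $v_{x,i}$ have $v_x$ in the common slot.
For every $h\neq0$, let it have $\omega^{hi}v_{x+h}$ and $\omega^{hi}u$ in the two slots of $(x,h)$.
Its other slots are zero.
For $x\ne y$ we get $\langle v_{x,i},v_{y,j}\rangle=Y_{xy}$, while
\[
\langle v_{x,i},v_{x,j}\rangle=t-1+t\sum_{h\ne0}\omega^{h(j-i)}=t-1+t(n\delta_{ij}-1).
\]
So the Gram matrix is $Y^{(n)}$.

Up to powers of $\omega$, every $v_{x,i}$ holds each of $v_0,\dots,v_{n-1}$ once, together with $n-1$ copies of $u$.
Hence all these vectors lie in one orbit of the finite group $\Gamma$ that permutes the slots and multiplies them by powers of $\omega$.
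The function $\phi(g)=\langle v_{0,0},gv_{0,0}\rangle$ realizes $Y^{(n)}$ on $\Gamma$, and (\ref{eq:realized}) applies.
\end{proof}

\subsection{Embedding in a Circulant Graph}

By Lemma~\ref{lem:operations}, a circulant version needs an arithmetic hypothesis.

\begin{theorem}\label{thm:circulant}
If $G$ has a cyclotomic certificate of value $t$, then there are a positive integer $M$ and a circulant graph $X$ with $MG\le X$ and $\vartheta(X)\le Mt$.
\end{theorem}

Call a certificate \emph{flat} if it is a nonnegative combination of finitely many matrices $zz^*$, where all entries of $z$ are roots of unity.
Theorem~\ref{thm:circulant} follows from (\ref{eq:realized}) by applying the next two lemmas in turn.

\begin{lemma}\label{lem:flat}
If $Y$ is cyclotomic, then $Y^{(M)}$ is flat for some $M$.
\end{lemma}

\begin{proof}
Symmetric Gaussian elimination gives $Y=\sum_{r\ge1}\lambda_rz_rz_r^T$, where $\lambda_r>0$ and the real vectors $z_r$ have entries in a cyclotomic field.
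After multiplying the $z_r$ by a suitable even integer, each entry is a sum of an even number of roots of unity.
By adding terms $1$ and $-1$, we may assume that all these sums have the same even length $b\ge2$.
Divide the $z_r$ by $b$ and adjust the $\lambda_r$.
Every entry $z_r(x)$ is now the mean of a list of $b$ roots of unity.
The same is true of the vector $z_0=0$.

Choose a multiple $M$ of $b$ so large that $\lambda_0=Mt-1-\sum_{r\ge1}\lambda_r\ge0$.
For $r\ge0$ define a random vector $\eta_r$ as follows.
Independently for each $x$, the entries $\eta_r(x,i)$, $i\in\Z_M$, are $M/b$ copies of the list for $z_r(x)$ in uniformly random order.
Put $W=\sum_{r\ge0}\lambda_r\E[\eta_r\eta_r^*]$.

By independence, $W_{(x,i),(y,j)}=Y_{xy}$ for $x\ne y$.
In the block $x=y$, the diagonal entries are $Mt-1$, the off-diagonal entries are all equal, and the sum of all entries is $M^2Y_{xx}=M^2(t-1)$.
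So the off-diagonal entries are $-1$, and $W=Y^{(M)}$.
\end{proof}

A flat certificate is easily realized on a group $\Z_q^k$, with one factor for each matrix $zz^*$.
A cyclic group allows only one factor $\Z_q$.
We will use that factor for all the matrices at once, and keep them apart with further factors of prime order.

\begin{lemma}\label{lem:cyclic}
If $Y$ is flat, then $Y^{(M)}$ is realized on a cyclic group for some $M$.
\end{lemma}

\begin{proof}
Write $Y=\sum_r\lambda_rz_rz_r^*$, where the entries of the $z_r$ are $q$th roots of unity and $q$ is even.
Then $\sum_r\lambda_r=t-1$.
Choose a prime $p>5n^2$, and put $M=qp$ and $\omega=e^{2\pi\mathrm i/M}$.
Write $z_r(x)=\omega^{a_r(x)}$ with $a_r(x)\in\Z_M$.
Let $E_l$ be the matrix $[\omega^{l(i-j)}]_{i,j\in\Z_M}$, so that
\begin{equation}\label{eq:target}
Y^{(M)}=Y\otimes E_0+\sum_{l\ne0}tI\otimes E_l .
\end{equation}

Let $\beta:\Z_M\to\{0,1\}$ be the indicator of $\{0,\dots,M/2-1\}$.
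For uniform $b\in\Z_M$ define
\[
\tau(d)=\Pr_b[\beta(b+d)=\beta(b)]=\sum_{h\in\Z_M}\tau_h\,\omega^{hd}.
\]
Summing a geometric series gives $\tau_0=1/2$, $\tau_h=0$ for even $h\ne0$, and $\tau_h=2/(M\sin(\pi h/M))^2$ for odd $h$.
In particular,
\begin{equation}\label{eq:tau}
\sum_h\tau_h=1,\qquad\tau_{-1}\ge\frac2{\pi^2}>\frac15,\qquad 0\le\tau_h\le\frac1{2h^2}\quad(0<|h|\le M/2).
\end{equation}
With $k$ uniform in the unit group $\Z_M^\times$, consider the matrix
\[
\Phi_{(x,i),(y,j)}=\frac1{\tau_{-1}}\sum_r\lambda_r\,\E_k\!\left[\omega^{k(i-j)}\,\tau\big(k(i-j)-a_r(x)+a_r(y)\big)\right].
\]
Expanding $\tau$ and putting $l=(1+h)k$, we get $\Phi=\sum_lC_l\otimes E_l$, where
\[
[C_l]_{xy}=\frac1{\tau_{-1}}\sum_r\lambda_r\,\E_k\!\left[\tau_{lk^{-1}-1}\;\omega^{(1-lk^{-1})(a_r(x)-a_r(y))}\right].
\]
Thus $C_0=Y$, and every $C_l$ is Hermitian with constant diagonal.

We claim that $\E_k[\tau_{lk^{-1}-1}]\le1/(p-1)$ for $l\ne0$.
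If $p\nmid l$, then $lk^{-1}$ takes each value with probability at most $1/(p-1)$, and the first part of (\ref{eq:tau}) applies.
If $p\mid l$, then $lk^{-1}$ is a nonzero multiple of $p$.
Its cyclic distance from $1$ is at least $p-1$, and the last part of (\ref{eq:tau}) applies.
Consequently
\begin{equation}\label{eq:small}
\sum_{x,y}\big|[C_l]_{xy}\big|\le\frac{5n^2t}{p-1}\le t\qquad(l\ne0).
\end{equation}

Choose a prime $P>\max\{M,2^{n+1}\}$.
The differences $2^x-2^y$ with $x\ne y$ are distinct and nonzero in $\Z_P$.
So for $l\ne0$ we can define $\psi_l$ on $\Z_P$ by $\psi_l(2^x-2^y)=[tI-C_l]_{xy}$ for all $x,y$, and by zero elsewhere.
By (\ref{eq:small}) its Fourier coefficients are nonnegative, so it is positive definite.

Finally, choose distinct primes $P_{rkb}>P$, one for each triple $(r,k,b)$.
The group
\[
\Gamma=\Z_M\times\Z_P\times\prod_{r,k,b}\Z_{P_{rkb}}
\]
is cyclic. Define
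\[
\phi\big(d,d',(d_{rkb})\big)=\frac1{\tau_{-1}}\sum_r\lambda_r\,\E_{k,b}\!\left[\omega^{kd}\,\mathbf 1[d_{rkb}=0]\right]+\sum_{l\ne0}\omega^{ld}\psi_l(d').
\]
This is a nonnegative combination of products of positive definite functions, hence positive definite.
Put
\[
g_{x,i}=\Big(i,\;2^x,\;\big(\beta(b+ki-a_r(x))\big)_{r,k,b}\Big)\in\Gamma .
\]
Averaging over $b$ turns the indicator in $\phi(g_{x,i}-g_{y,j})$ into $\tau(k(i-j)-a_r(x)+a_r(y))$.
Therefore the matrix $[\phi(g_{x,i}-g_{y,j})]$ equals $\Phi+\sum_{l\ne0}(tI-C_l)\otimes E_l$, which is $Y^{(M)}$ by (\ref{eq:target}).
\end{proof}

\textbf{Remark:}
Suppose that $MG\le X$ and $\vartheta(X)\le M\vartheta(G)$.
Then $\vartheta(X)=M\vartheta(G)$ and $\alpha(X^\ell)\ge M^\ell\alpha(G^\ell)$.
So if $G$ is tight, then $X$ is tight, and it attains its capacity at every length at which $G$ does.

\begin{example}
The graph of Example~\ref{ex:pentagon} is tight by (\ref{eq:duality}).
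Theorem~\ref{thm:cayley} gives a Cayley graph of capacity $6(1+\sqrt5)$.
Lemma~\ref{lem:operations} and Theorem~\ref{thm:circulant} give a circulant graph whose capacity is an integer multiple of $1+\sqrt5$.
\hfill$\Box$
\end{example}

\section{Characterization of Tight Capacities}\label{sec:values}

In the first two subsections, $F\subset\R$ is a number field of degree $d\ge2$.
The letter $\sigma$ runs over its $d$ embeddings into $\mathbb C$, and $\id$ is the given one.
We call $\theta\in F$ \emph{admissible} if $\theta>0$ and
\[
\re\sigma(\theta)<0,\qquad|\sigma(\theta)|>\theta\qquad\text{for all }\sigma\ne\id .
\]
An admissible number generates $F$, since no $\sigma\ne\id$ fixes it.
We first find a graph whose Lov\'asz number is admissible, and then combine its powers with those of its complement.

\subsection{Cayley Graphs from Number Fields}

Since $F$ is dense in $F\otimes_\Q\R$, we can fix $\xi\in F$ with $|\xi-1|<1/2$ and $|\sigma(\xi)+3|<1/2$ for all $\sigma\ne\id$.
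Then $\xi$ is admissible, and so is $1+L\xi$ for every integer $L\ge2$.
The next lemma presents $\xi$ as the value of a rational semidefinite program.

\begin{lemma}\label{lem:sdp}
There are rational symmetric $d\times d$ matrices $A_j$, real numbers $a_j$, and a positive semidefinite matrix $Z$ with entries in $F$, such that
\[
\Tr Z=\xi=\sum_ja_j,\qquad\Tr(A_jZ)=-1,\qquad I+\sum_ja_jA_j\succeq0 .
\]
If $F$ lies in a cyclotomic field, the $a_j$ can be taken in $F$.
\end{lemma}

\begin{proof}
Put $v=(1,\xi,\dots,\xi^{d-1})^T$, $\gamma=\xi/(v^Tv)$ and $Z=\gamma vv^T$.
The map $A\mapsto\Tr(AZ)$ sends the rational symmetric matrices onto $F$.
The preimage of $\Q$ has a basis $\{A_j\}$ with $\Tr(A_jZ)=-1$ for all $j$.
Extending scalars to $\R$, we see that the real span of the $A_j$ consists of the real symmetric $A$ for which $\Tr(A\,\sigma(Z))$ does not depend on $\sigma$.

The vectors $\sigma(v)$ form a Vandermonde basis of $\mathbb C^d$.
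Let $\{y_\sigma\}$ be the dual basis for the bilinear pairing, so that $y_{\bar\sigma}=\overline{y_\sigma}$.
Put $c_\sigma=(\sigma(\xi)-\xi)/\sigma(\gamma)$.
Then $c_{\id}=0$.
For every other real embedding, both numerator and denominator are negative, so $c_\sigma>0$.
Take the real vector $\sqrt{c_\sigma}\,y_\sigma$ for each real embedding, and $2\re(\sqrt{c_\sigma}\,y_\sigma)$ for each conjugate pair of nonreal embeddings.
Let $S$ be the sum of the outer products of these vectors with themselves.

Then $S\succeq0$ and $\sigma(v)^TS\sigma(v)=c_\sigma$ for every $\sigma$.
It follows that $\Tr((S-I)\sigma(Z))=-\xi$ for every $\sigma$.
So $S-I=\sum_ja_jA_j$ for some real $a_j$, and pairing with $Z$ gives $\sum_ja_j=\xi$.

If $F$ lies in a cyclotomic field, then $\sigma(F)=F$ for all $\sigma$.
In that case $S=\sum_\sigma c_\sigma y_\sigma y_\sigma^T$ has entries in $F$, and hence $a_j\in F$.
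\end{proof}

\begin{proposition}\label{prop:field}
There are an admissible $\theta\in F$ and a Cayley graph $X$ on $n$ vertices, such that $X$ and $\overline X$ have certificates of values $\theta$ and $n/\theta$.
Both certificates are cyclotomic if $F$ lies in a cyclotomic field.
\end{proposition}

\begin{proof}
Let $B$ be the group of signed $d\times d$ permutation matrices.
Its defining representation is irreducible over $\mathbb C$.
Choose positive integers $D$ and $D_0$ such that all the numbers
\[
\nu_j(g)=D_0+D\Tr(A_jg),\qquad g\in B,
\]
are nonnegative integers.
Put $s=D_0|B|$ and $\kappa=D|B|/d$, which is an integer.
We have $\nu_j(g^{-1})=\nu_j(g)$, and Schur orthogonality gives
\begin{equation}\label{eq:schur}
\sum_g\nu_j(g)=s,\qquad\sum_g\nu_j(g)\,g=\kappa A_j,\qquad\sum_g\nu_j(g)\,\pi(g)=0
\end{equation}
for every irreducible $\pi$ other than the trivial and the defining representation.

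Let $L$ be a large integer, $N=L\kappa$ and $\theta=1+L\xi$.
On $\Gamma=(\Z_{N+1}\times B)^N$ define
\[
\phi\big((h_i,g_i)_{i=1}^N\big)=\frac1\kappa\sum_{i:\,h_i=0}\Tr(Zg_i).
\]
The functions $\mathbf 1[h=0]$ and $\Tr(Zg)$ are positive definite, hence so is $\phi$.
Since $\phi(e)=L\xi$, the graph $X=X(\Gamma,\phi)$ has a certificate of value $\theta$ with entries in $F$.

For the complement, define a probability distribution $\mu_j$ on $\Gamma$.
Take a list of length $s$ containing each $(0,g)$ exactly $\nu_j(g)$ times, and place its members in uniformly random distinct coordinates, which we call marked.
Fill the other coordinates independently and uniformly from $(\Z_{N+1}\setminus\{0\})\times B$.
The distribution $\mu_j$ is invariant under inversion.
By (\ref{eq:schur}), $\phi=\Tr(ZA_j)=-1$ on its support.
Put
\[
\psi=\delta_e+L\sum_ja_j\mu_j .
\]

\textbf{Claim:} $\psi$ is positive definite for large $L$.

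Given the claim, the matrix $R=[\psi(g^{-1}h)]$ is positive semidefinite.
It has unit diagonal, it vanishes on the edges of $X$, and all its row sums equal $\theta$.
Hence $R\succeq(\theta/n)J$, where $n=|\Gamma|$.
So $(n/\theta)R-J$ is a certificate of value $n/\theta$ for $\overline X$, and its entries lie in $F$ when the $a_j$ do.

To prove the claim, we check that $\hat\psi(\rho)=\sum_g\psi(g)\rho(g)$ is positive semidefinite for every irreducible unitary representation $\rho=\bigotimes_i(\chi_i\otimes\pi_i)$ of $\Gamma$.
This matrix is Hermitian.
In an unmarked coordinate, a nontrivial factor $\chi_i\otimes\pi_i$ has mean $-1/N$ if $\pi_i$ is trivial, and mean $0$ otherwise.
There are four cases.
\begin{enumerate}
\item If $\rho$ is trivial, then $\hat\psi(\rho)=\theta$.
\item Suppose exactly one factor is nontrivial, and its $\pi_i$ is nontrivial.
Then $\hat\mu_j(\rho)=\frac1N\sum_g\nu_j(g)\pi_i(g)$.
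By (\ref{eq:schur}), $\hat\psi(\rho)$ is either $I$ or $I+\sum_ja_jA_j$.
\item Suppose exactly one factor is nontrivial, and its $\pi_i$ is trivial.
Then $\hat\mu_j(\rho)=\frac sN-\frac1N(1-\frac sN)\ge0$ does not depend on $j$, so $\hat\psi(\rho)\ge1$.
\item Suppose at least two factors are nontrivial, and fix two of them.
Given the placement of the list, each has a mean of norm $1$ if its coordinate is marked, and of norm at most $1/N$ otherwise.
Thus $\|\hat\mu_j(\rho)\|\le(s+1)^2/N^2$, and
\[
\|\hat\psi(\rho)-I\|\le\frac{(s+1)^2}{\kappa^2L}\sum_j|a_j|\le1
\]
for large $L$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Tight Graphs from Laurent Polynomials}

\begin{lemma}\label{lem:laurent}
Let $\theta\in F$ be admissible and let $\zeta\in F$ be positive.
There is a Laurent polynomial $P$ with nonnegative rational coefficients such that
\[
\min_{y>0}P(y)=P(\theta)=\zeta .
\]
\end{lemma}

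\begin{proof}
Let $C$ be the convex cone in $(F\oplus F)\otimes_\Q\R$ generated by the points $e_k=(\theta^k,k\theta^k)$, $k\in\Z$.
Consider a linear functional that is nonnegative on $C$.
Its values on the generators have the form
\[
u_k=\sum_\sigma(b_\sigma+b'_\sigma k)\,\sigma(\theta)^k\ge0,
\]
where the complex numbers $b_\sigma,b'_\sigma$ determine the functional.

The real polynomial $Q(y)=\prod_{\sigma\ne\id}(y-\sigma(\theta))^2=\sum_jQ_jy^j$ has positive coefficients, because its roots have negative real parts.
In $\sum_jQ_ju_{k+j}$ all terms with $\sigma\ne\id$ cancel.
Hence $0\le Q_0u_k\le\sum_jQ_ju_{k+j}=O(k\theta^k)$ as $k\to\infty$.
The rational function $\sum_{k\ge0}u_ky^k$ therefore has no pole in the disc $|y|<1/\theta$.
The distinct points $1/\sigma(\theta)$ with $\sigma\ne\id$ lie in this disc, so $b_\sigma=b'_\sigma=0$ for these $\sigma$.
Now $b_{\id}+b'_{\id}k\ge0$ for all $k\in\Z$, which forces $b'_{\id}=0$ and $b_{\id}\ge0$.

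So the closure of $C$ is the half-space on which the first coordinate is nonnegative under $\id$.
A convex set in finite dimension has the same interior as its closure, and thus $(\zeta,0)\in C$.
By Carath\'eodory's theorem, $(\zeta,0)=\sum_kc_ke_k$ with $c_k>0$ and linearly independent $e_k$.
All these points lie in $F\oplus F$, so the $c_k$ are rational.
The polynomial $P(y)=\sum_kc_ky^k$ satisfies $P(\theta)=\zeta$ and $P'(\theta)=0$.
It is convex as a function of $\log y$, so its minimum is at $\theta$.
\end{proof}

\begin{proposition}\label{prop:tight}
For every positive algebraic $\zeta$ there are a positive integer $N$ and a graph $K$ with $\Theta(K)=\vartheta(K)=N\zeta$.
If $\zeta$ lies in a cyclotomic field, $K$ can be chosen to have a cyclotomic certificate of value $N\zeta$.
\end{proposition}

\begin{proof}
For rational $\zeta$ take an edgeless graph.
Otherwise let $F=\Q(\zeta)$.
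Take $X$, $n$ and $\theta$ from Proposition~\ref{prop:field}, and $P(y)=\sum_kc_ky^k$ from Lemma~\ref{lem:laurent}.
Choose $N$ so that all coefficients in
\[
K=\sum_{k\ge0}Nc_k\,X^k+\sum_{k>0}\frac{Nc_{-k}}{n^k}\,\big(\overline X\big)^k
\]
are integers.
By Lemma~\ref{lem:operations}, $K$ has a certificate of value $NP(\theta)=N\zeta$, which is cyclotomic in the stated case.
For any spectral point $f$, inequality (\ref{eq:diagonal}) gives
\[
f(K)\ge NP(f(X))\ge N\zeta .
\]
By (\ref{eq:duality}), $\Theta(K)\ge N\zeta\ge\vartheta(K)$.
\end{proof}

The argument does not require the capacity of $X$ itself.
Here is a small instance of it.

\begin{example}
Let $X$ be the cubic residue graph on $\Z_{13}$, with connection set $\{\pm1,\pm5\}$.
It is edge-transitive, and its least eigenvalue $\lambda$ is a root of $y^3+y^2-4y+1$.
By \cite[Theorem 9]{Lov79}, $\theta=\vartheta(X)=-13\lambda/(4-\lambda)\approx5.1817$, which is a root of $5y^3+13y^2-169y-169$.
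Put
\[
K=5X^2+156X+364\,\overline X+13\big(\overline X\big)^2,\qquad P(y)=5y^2+156y+\frac{4732}y+\frac{2197}{y^2}.
\]
Then $y^3P'(y)=2(y+13)(5y^3+13y^2-169y-169)$, so $P$ is minimized at $\theta$.
Hence
\[
\Theta(K)=\vartheta(K)=P(\theta)=80\theta^2+416\theta-2366\approx1937.63,
\]
a cubic irrational.
\hfill$\Box$
\end{example}

\subsection{Capacities of Tight Cayley Graphs and Tight Circulant Graphs}

\begin{theorem}\label{thm:values}
Let $\zeta$ be a positive real number and $\ell$ a positive integer.
Some positive integer multiple of $\zeta$ is the Shannon capacity of
\begin{enumerate}
\item a tight Cayley graph, if and only if $\zeta$ is algebraic;
\item a tight circulant graph, if and only if $\zeta$ lies in a cyclotomic field;
\item a tight Cayley graph attaining its capacity at length $\ell$, if and only if $\zeta^\ell$ is rational.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two conditions are necessary by Sec.~\ref{sec:prelim}, and the third because independence numbers are integers.
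For sufficiency in the first two parts, apply Theorem~\ref{thm:cayley} or Theorem~\ref{thm:circulant} to the graph of Proposition~\ref{prop:tight}, and use the remark in Sec.~\ref{sec:cayley}.

For the third part, an edgeless graph handles $\ell=1$, so let $\ell\ge2$.
By the first part there is a Cayley graph $X$ on $n$ vertices such that $\theta=\vartheta(X)$ is an integer multiple of $1/\zeta$.
Since $\theta^\ell$ is rational, we can choose positive integers $a,b$ such that $t=a\theta^{\ell-1}=bn/\theta$ is an integer multiple of $\zeta$.
Put
\[
K=\big(aX^{\ell-1}\big)\vee\big(b\overline X\big).
\]
As $\vartheta(\overline X)=n/\theta$, we have $\vartheta(K)\le t$.
The graph $K^\ell$ has $aX^{\ell-1}\boxtimes(b\overline X)^{\ell-1}$ as an induced subgraph.
Using the diagonal code $\ell-1$ times, we find an independent set of size $a(bn)^{\ell-1}=t^\ell$.
Now apply Theorem~\ref{thm:cayley}.
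\end{proof}

With $\zeta=2^{1/\ell}$ we get a tight Cayley graph whose capacity is attained exactly at the multiples of $\ell$.
The Paley graphs of prime order behave in this way for $\ell=2$.
For the other graphs studied in \cite{LD17} we obtain the following.

\begin{corollary}\label{cor:cycles}
For every circulant graph $G$ there are a circulant graph $X$ and a positive integer $m$ with $\Theta(X)=\vartheta(X)=m\,\vartheta(G)$.
If $G=\cC_n$ with $n\ge7$ odd, then $X$ does not attain its capacity at any finite length.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:operations} and Theorem~\ref{thm:values}.
The number $\vartheta(\cC_n)=n\cos\frac\pi n/(1+\cos\frac\pi n)$ is totally real of degree $\varphi(n)/2\ge3$.
If one of its positive powers were rational, all its conjugates would have the same absolute value, and its degree would be at most two.
\end{proof}

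\textbf{Remark:}
The entanglement-assisted independence number is an integer between $\alpha$ and $\vartheta$ \cite{Bei10,DSW13}.
So the graphs above have the same capacities with entanglement, and the statements about attainment in this subsection remain true for them.

\section{Exact Catalysts for All Graphs}\label{sec:exact}

We can now prove (\ref{eq:main}).

\begin{theorem}\label{thm:main}
For every $n$ there are a Cayley graph $H$ and an integer $m$ with $\alpha(H)=\Theta(H)=\vartheta(H)=m$, such that every graph $G$ with at most $n$ vertices satisfies
\[
\Theta(G\boxtimes H)=m\,\vartheta(G)\qquad\text{and}\qquad\Theta(G+H)=m+\vartheta(G).
\]
If these equalities are required only for circulant $G$ with at most $n$ vertices, then $H$ can be chosen circulant.
\end{theorem}

\begin{proof}
For each of the finitely many graphs $G$, fix an optimal weight vector $w$ with algebraic entries.
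By Proposition~\ref{prop:tight}, for each $x$ with $w_x>0$ there is a tight graph $K_x$ of capacity $Nw_x$.
By taking disjoint copies, we may use the same integer $N\ge n$ for all $G$ and all $x$.
Lemma~\ref{lem:substitution} gives a graph $H_G$ such that, for every spectral point $f$,
\begin{equation}\label{eq:HG}
\vartheta(H_G)\le N,\qquad f(G)f(H_G)\ge\sum_xf(K_x)\ge N\vartheta(G).
\end{equation}
Let $H'$ be the join of $\cI_N$ and all the $H_G$.
It has a certificate of value $N$.
Theorem~\ref{thm:cayley} gives an integer $M$ and a Cayley graph $H$ with $MH'\le H$ and $\vartheta(H)\le m$, where $m=MN$.
Since $\cI_m\le H$, this graph is a catalyst of size $m$.

Every spectral point now satisfies
\[
f(H)\ge m,\qquad f(G)f(H)\ge m\,\vartheta(G).
\]
The second inequality, with (\ref{eq:duality}) and (\ref{eq:upper}), proves the formula for the product.
For the union we must show that $f(G)+f(H)\ge m+\vartheta(G)$.
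This is clear if $f(G)\ge\vartheta(G)$.
Otherwise $1\le f(G)<\vartheta(G)\le n\le m$, and
\[
f(G)+f(H)-m-\vartheta(G)\ge\big(\vartheta(G)-f(G)\big)\left(\frac m{f(G)}-1\right)\ge0 .
\]

For circulant $G$, take instead $H_G=\overline G\boxtimes K$, where $K$ is a tight graph of capacity $N\vartheta(G)/|V(G)|$ with a cyclotomic certificate of that value.
Such graphs exist, for a common $N\ge n$, by Lemma~\ref{lem:operations} and Proposition~\ref{prop:tight}.
Since $\overline G$ is circulant with $\vartheta(\overline G)=|V(G)|/\vartheta(G)$, the graph $H_G$ has a cyclotomic certificate of value $N$.
By (\ref{eq:diagonal}), $f(G)f(H_G)\ge N\vartheta(G)$ as in (\ref{eq:HG}).
Then $H'$ has a cyclotomic certificate of value $N$, and we use Theorem~\ref{thm:circulant} in place of Theorem~\ref{thm:cayley}.
\end{proof}

\begin{corollary}
For every graph $G$,
\[
\vartheta(G)=\max_H\frac{\Theta(G\boxtimes H)}{\Theta(H)}=\max_H\big(\Theta(G+H)-\Theta(H)\big),
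\]
where $H$ runs over all catalysts.
In particular, $G$ is tight if and only if $\Theta(G+H)=\Theta(G)+\Theta(H)$ for every catalyst $H$.
\hfill$\Box$
\end{corollary}

\section{Discussion}\label{sec:discussion}

The Lov\'asz number of a graph is exactly the largest amount by which it can raise the Shannon capacity of a catalyst.
We have also found which numbers occur, up to an integer factor, as capacities of tight circulant graphs.
The equality $\Theta(\cC_7)=\vartheta(\cC_7)$ would require a circulant graph to have a cubic irrational capacity that no finite code attains.
Corollary~\ref{cor:cycles} shows that such circulant graphs exist, though it leaves $\cC_7$ itself undecided.

The catalyst of Theorem~\ref{thm:main} depends on $n$.
The next example shows that the powers of one small catalyst can serve an infinite family of graphs that are far from tight.
The step-by-step reduction of a polynomial in it is modelled on van Dam's use of nonlocal boxes \cite{vD05}.

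\begin{example}
Let $G_k$ have vertices $(a,u)\in\F_2^k\times\F_2^k$, two of which are nonadjacent exactly when $(u+u')\cdot(a+a')=1$.
The matrix $[1+(u+u')\cdot(a+a')]$ has rank at most $2k+2$ over $\F_2$, so Haemers' bound \cite{Hae78} gives $\Theta(G_k)\le2k+2$.
The vertices with a fixed $a$ form a clique, so $\vartheta(G_k)\le2^k$.

Let $H_0$ have the $32$ vertices $(s,b,v)\in\F_2^2\times\F_2\times\F_2^2$.
With $\epsilon=s+s'$, two distinct vertices are nonadjacent exactly when $(s,b)=(s',b')$ or $(b+b')\epsilon_1\epsilon_2+(v+v')\cdot\epsilon=1$.
Take orthonormal vectors $c$ and $e_{\{s,s'\}}$ for $s\ne s'$, and represent $(s,b,v)$ by
\[
\frac12\Big(c+\sum_{\epsilon\ne0}(-1)^{b\epsilon_1\epsilon_2+v\cdot\epsilon}\,e_{\{s,s+\epsilon\}}\Big).
\]
Nonadjacent vertices receive orthogonal vectors, so $\alpha(H_0)=\vartheta(H_0)=4$.
We show that, for $L=2^k-k-1$,
\[
\alpha(G_k\boxtimes H_0^L)=4^L\,2^k=4^L\,\vartheta(G_k).
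\]

Order $\F_2^k$ linearly.
Given $a$, start with the multilinear polynomial $P(\delta)$ that equals $1$ exactly when $a<a+\delta$.
It has no constant term.
Go through the $L$ monomials of degree at least two in a fixed order of nonincreasing degree, writing each in a fixed way as $\delta_i\delta_j\mu(\delta)$.
If its current coefficient is $b$, choose any $v\in\F_2^2$, send $((a_i,a_j),b,v)$ through $H_0$, and replace the term by $(v_1\delta_i+v_2\delta_j)\mu(\delta)$.
At the end $P(\delta)=u\cdot\delta$, and we send $(a,u)$ through $G_k$.

This gives $4^L2^k$ words.
Two words with the same $a$ are distinguished at the first step where their choices differ.
For $a\ne a'$, put $\delta=a+a'$.
Initially $P(\delta)+P'(\delta)=1$, and every step that does not distinguish the two words preserves this sum.
If no step distinguishes them, then $(u+u')\cdot\delta=1$, and $G_k$ does.
\hfill$\Box$
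\end{example}

We do not know whether there is a single catalyst $H$, of size $m$, with $\lim_{L\to\infty}\Theta(G\boxtimes H^L)/m^L=\vartheta(G)$ for every graph $G$.
We also do not know whether the integer factor in Theorem~\ref{thm:values} can be removed for large $\zeta$.

\end{document}
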